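# Teaching-Cost Limits of In-Context Learning on Partial Orders under Hereditary Background Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of demonstrations needed to identify a partial order depends on what the learner already knows. Ansari, Dutta, and Das characterized this number when only the poset axioms are known, and showed that its maximum on $n$ elements is $n(n-1)$. We classify the maximum for every background theory closed under isomorphism and induced subposets. It is exactly $n(n-1)$, or $n^2/4+O(n)$, or $\Theta(n)$, or eventually zero, and two explicit sequences of posets separate the first three cases. A learner that must choose its own demonstrations has the same classification, except that the linear case splits into $\Theta(n)$ and $n\log_2 n+O(n)$. For the theories obtained by forbidding the separating posets, we determine the teaching cost up to an additive term independent of $n$ in the quadratic case, and up to an absolute constant factor in the linear case. For width at most $w\le n$, the maximum is exactly $(2w-1)n-w^2-r(w-r)$, where $r=n\bmod w$.

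## 1 Introduction

A prompt for a relational task lists comparisons that hold and comparisons that fail. It identifies its target once every other admissible relation has been excluded. Which relations are admissible is decided by a background theory, such as a promise that the target has small width or small order dimension.

Ansari, Dutta, and Das [1] developed this model for in-context learning on posets. When every poset on the universe is admissible, their teaching theorem states that
$$\tau_{\mathrm{ow}}(P)=|\operatorname{Cov}(P)|+\beta(P),$$
where $\beta(P)$ is the optimum of a hitting-set problem. They deduce that the maximum over $n$-element posets is $n(n-1)$ [1, Theorem 6 and Corollary 7]. For general background theories they prove only monotonicity: more knowledge never raises the cost. We determine how far it lowers the worst-case cost, for all hereditary theories at once.

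**Contributions.** (1) Our main result, Theorem 16, classifies the worst-case teaching cost and adaptive query cost of every hereditary background theory. In particular, a theory that saves a single label in the worst case, at a single size, saves asymptotically at least three quarters of the labels. A theory with subquadratic teaching cost has at most linear teaching cost. (2) We prove sharp bounds for the theories just below these two jumps (Theorems 12 and 13). (3) We find the exact maximum at every width, with the chain and antichain values of [1] as its endpoints (Theorem 5). (4) We record that $\beta(P)$ counts critical pairs, so classical facts answer the complexity question left open in [1].

**Overview.** After fixing the model, we treat the unrestricted theory and width bounds. We then show that, when one obstruction is excluded, comparisons with a subset of bounded width determine all but a triangle-free set of pairs. Excluding the second obstruction determines those pairs too. This structure gives the teaching bounds, the adaptive bounds, and finally the classification.

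## 2 Related Work and Positioning

**Teaching orders.** Teaching dimension is due to Goldman and Kearns [11], and teaching of total orders was studied by Goldman, Rivest, and Schapire [12]. The closest work to ours is [1], whose model we adopt. Covers and critical pairs already appear as indispensable comparisons in the work of Faigle and Turán [8], and as the fringes of a partial order in that of Doignon and Falmagne [7]. Proposition 4 should be credited to that literature.

**Sorting posets.** Faigle and Turán [8] identify a poset of bounded width by binary searches along a chain partition. Daskalakis et al. [5] weight these searches by the number of surviving candidates and obtain the optimal order $n(w+\log n)$. Weighted search of this kind goes back to Fredman [9]. We use both techniques. The additional step here is a reduction that makes them apply to classes of unbounded width.

**Extremal combinatorics.** The sizes of hereditary classes of posets, and jumps in those sizes, are studied in [3, 4]. Size does not determine teaching cost: the posets with at most one strict comparison form a class of polynomial size and maximum cost. The logarithm in Theorem 13 comes from large edgeless pairs in bipartite graphs of bounded degree. Our two probabilistic arguments adapt those of Axenovich, Sereni, Snyder, and Weber [2], and we prove the versions we need.

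## 3 Formal Model

The universe is $U=[n]$. We write $x<y$ for strict comparison and $x\parallel y$ for incomparability; "above" and "below" are always strict. A prompt $\mathcal D=(\mathcal D^+,\mathcal D^-)$ consists of two sets of ordered pairs, and $|\mathcal D|=|\mathcal D^+|+|\mathcal D^-|$. A poset is *consistent* with $\mathcal D$ if $x\le y$ holds for all pairs in $\mathcal D^+$ and for none in $\mathcal D^-$.

A *hereditary background theory* $\mathcal B$ is a class of finite posets closed under isomorphism and induced subposets. Its members on $U$ form $\mathcal B_n$. The *version space* of a prompt is the set of consistent members of $\mathcal B_n$.

**Definition 1 (Teaching and query cost).** For $P\in\mathcal B_n$, let $\tau_{\mathcal B}(P)$ be the least size of a prompt with version space $\{P\}$, and put
$$\mathrm{TD}_{\mathcal B}(n)=\max_{P\in\mathcal B_n}\tau_{\mathcal B}(P).$$
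When $\mathcal B$ contains all posets we write $\tau_{\mathrm{ow}}$. Let $\mathrm{MQ}_{\mathcal B}(n)$ be the least worst-case number of adaptive queries "is $x\le y$?" with which a deterministic learner identifies an unknown member of $\mathcal B_n$. Both costs are zero if $\mathcal B_n$ is empty.

A learner's transcript teaches its target, and every answer is one bit. Thus, for nonempty $\mathcal B_n$,
$$\max\{\mathrm{TD}_{\mathcal B}(n),\ \log_2|\mathcal B_n|\}\le \mathrm{MQ}_{\mathcal B}(n)\le n(n-1).\tag{1}$$
Call an ordered pair *mandatory* for $P$ if changing its truth value, and no other, gives a member of $\mathcal B_n$. Every teaching prompt labels all mandatory pairs.

**Definition 2 (The two obstructions).** For $k\ge1$, the poset $E_k$ is a two-element chain together with $k$ isolated elements. For $\ell\ge1$, the poset $F_\ell$ consists of two antichains $\{a_0,\dots,a_\ell\}$ and $\{b_0,\dots,b_\ell\}$, with $a_i<b_j$ unless $i=j=0$. We write $\operatorname{Forb}(\cdot)$ for the class of posets with no induced copy of the listed posets.

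An *ordinal sum* stacks posets so that each lies entirely below the next. A *star* is one element placed below a nonempty antichain. For a bipartite graph $H$ with sides $A,B$, let $P_H$ be the poset whose strict comparisons are $a<b$ for the nonadjacent pairs $a\in A$, $b\in B$.

**Observation 3 (Building blocks).**

1. The classes $\operatorname{Forb}(E_k)$ and $\operatorname{Forb}(F_\ell)$ are closed under ordinal sums.
2. A star together with at most $k-1$ isolated elements lies in $\operatorname{Forb}(E_k,F_\ell)$.
3. If $\deg a+\deg b\le k-1$ for all nonadjacent $a\in A$, $b\in B$, then $P_H$ is $E_k$-free.
4. If every $\ell$-subset of $A$ has an edge to every $\ell$-subset of $B$, then $P_H$ is $F_\ell$-free.

*Proof.* Both obstructions have connected incomparability graphs, so a copy in an ordinal sum lies in one summand. In item 2, only the isolated elements are incomparable with both ends of a comparison. Also, only one element is nonmaximal, whereas $F_\ell$ has at least two. In $P_H$, the elements incomparable with both ends of $a<b$ are the neighbors of $a$ and of $b$. A copy of $F_\ell$ in $P_H$ would have $a_1,\dots,a_\ell\in A$ and $b_1,\dots,b_\ell\in B$ with no edge between them. ∎

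We use three classical results.

- **Dilworth [6]:** a poset of width $w$ can be partitioned into $w$ chains.
- **Mantel [13]:** a triangle-free graph on $m$ vertices has at most $m^2/4$ edges.
- **Gilbert and Moore [10]:** for positive $p_1,\dots,p_t$ with sum one, there is a binary tree with $t$ leaves whose $i$th leaf from the left has depth at most $\log_2(1/p_i)+2$.

## 4 Open-World Teaching and Width

Let $\operatorname{Cov}(P)$ be the set of pairs $x<y$ with no element between them. An ordered incomparable pair $(a,b)$ is *critical* if every element below $a$ is below $b$, and every element above $b$ is above $a$ [14]. Let $\operatorname{Crit}(P)$ be the set of critical pairs.

**Proposition 4 (Unique optimal prompt; cf. [7, 8]).** A prompt true of $P$ teaches $P$ among all posets if and only if it labels all covers and all critical pairs. Hence
$$\tau_{\mathrm{ow}}(P)=|\operatorname{Cov}(P)|+|\operatorname{Crit}(P)|.$$

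*Proof.* Deleting one cover or adding one critical pair preserves the poset axioms, so all these pairs are mandatory.

Conversely, a poset $Q$ consistent with these labels contains $P$. Suppose $Q\ne P$. Choose $(a,b)\in Q\setminus P$ minimizing the number of elements below $a$ plus the number above $b$, both counted in $P$. Antisymmetry of $Q$ gives $a\parallel_P b$. If $x<_Pa$, then $x<_Qb$, so $x<_Pb$ by minimality. The dual statement holds as well. Thus $(a,b)$ is critical, and $Q$ violates its negative label. ∎

Comparison with [1, Theorem 6] gives $\beta(P)=|\operatorname{Crit}(P)|$, which can be computed in $O(n^3)$ time.

**Theorem 5 (Exact maximum at every width).** Let $1\le w\le n$, and write $n=qw+r$ with $0\le r<w$. If $\mathcal W$ is the class of posets of width at most $w$, then
$$\mathrm{TD}_{\mathcal W}(n)=\max_{P\in\mathcal W_n}\tau_{\mathrm{ow}}(P)=(2w-1)n-w^2-r(w-r).$$

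*Proof.* First let $P$ have width exactly $w$, and fix an antichain $A$ of size $w$. Each element outside $A$ is above a member of $A$ or below one, but not both. In every cover $(x,y)$, either $y$ is of the first kind or $x$ is of the second. Otherwise $a\le x<y\le a'$ for some $a,a'\in A$. The lower covers of an element form an antichain, as do its upper covers. Therefore $|\operatorname{Cov}(P)|\le w(n-w)$.

Partition $P$ into chains of sizes $n_1,\dots,n_w$. If $(a,b)$ is critical and $b<b'$, then $a<b'$, so $(a,b')$ is not critical. By this fact and its dual, the critical pairs from one chain to another form a matching. With $m_t=|\{i:n_i\ge t\}|$, we get
$$|\operatorname{Crit}(P)|\le\sum_{i\ne j}\min\{n_i,n_j\}=\sum_{t\ge1}m_t(m_t-1)\le qw(w-1)+r(r-1).$$
The last step is convexity, since $0\le m_t\le w$ and $\sum_t m_t=n$. Consequently
$$\tau_{\mathrm{ow}}(P)\le M(w):=w(n-w)+qw^2+r^2-n,$$
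and $M(w)$ equals the expression in the statement.

Extend $M$ to real $w\in[1,n]$ by setting $q=\lfloor n/w\rfloor$ and $r=n-qw$. This function is continuous. Between its breakpoints, its derivative is $(q-1)w+(2q-1)(w-r)>0$. Hence the bound also holds for posets of smaller width.

Since $\tau_{\mathcal W}\le\tau_{\mathrm{ow}}$, it remains to show that $\mathrm{TD}_{\mathcal W}(n)\ge M(w)$. For $w=1$, exchanging two consecutive elements of a chain changes only the comparisons between those two elements. Thus $n-1$ labels are necessary.

For $w\ge2$, take the ordinal sum of $q$ antichains of size $w$, followed by one of size $r$. It has $w(n-w)$ covers, and all $qw(w-1)+r(r-1)$ ordered pairs of distinct elements within levels are critical. Adding a critical pair cannot increase the width. Deleting a cover $(x,y)$ creates only the new antichain $\{x,y\}$. All $M(w)$ pairs are therefore mandatory within $\mathcal W$. ∎

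## 5 Identifiability from a Narrow Core

Throughout this section, $k\ge2$, $w\ge2k-1$, and $P$ is $E_k$-free. For an antichain $A$, write $A\ll z$ if $z$ is above some member of $A$, and $z\ll A$ if $z$ is below some member. These conditions cannot both hold. Let $\overline A$ be the set of elements satisfying neither.

**Lemma 6 (Antichain rule).** Let $A$ be an antichain of $P$.

1. If $A\ll z$, then $z$ is above all but at most $k-1$ members of $A$. The dual statement also holds.
2. If $|A|\ge2k-1$ and $y\ll A\ll z$, then $y<a<z$ for some $a\in A$.
3. If $|A|\ge k$, then $\overline A$ is the unique maximal antichain containing $A$.

*Proof.* Suppose $a<z$ with $a\in A$. Members of $A$ that are not below $z$ are incomparable with $z$, and $k$ of them would form $E_k$ with $a$ and $z$. This proves item 1. Item 2 follows because at most $2k-2$ members fail one of the two comparisons.

Every element of $\overline A\setminus A$ is incomparable with all of $A$. Two comparable such elements would form $E_k$ with $k$ members of $A$. So $\overline A$ is an antichain, and it contains every antichain that contains $A$. ∎

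**Definition 7 (Core and residual pairs).** A set $X\subseteq U$ is a *$w$-core* of $P$ if it has width at most $w$ and every $v\notin X$ is incomparable with all members of some $w$-element antichain $S_v\subseteq X$. Fix these antichains, put $A_v=\overline{S_v}$, and call the elements of $U\setminus X$ *outer*. An ordered pair $(u,v)$ of outer elements is *residual* if
$$S_u\ll v,\qquad u\ll S_v,\qquad\text{and no }x\in X\text{ satisfies }u<x<v.$$

Every inclusion-maximal set of width at most $w$ is a core, so cores exist. Applying Lemma 6(1) to the antichain $S_v\cup\{v\}$ gives, for outer $v$ and any $z$,
$$v<z\ \Rightarrow\ S_v\ll z,\qquad\qquad z<v\ \Rightarrow\ z\ll S_v.\tag{2}$$
A residual pair $(u,v)$ never satisfies $v\le u$, since that would put a member of $S_u$ below $u$. We say that an ordered pair *meets* $X$ if at least one of its entries lies in $X$.

**Lemma 8 (Core determination).** Let $X$ be a $w$-core of $P$. If an $E_k$-free poset $Q$ agrees with $P$ on all pairs meeting $X$, then it agrees with $P$ on every pair that is not residual.

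*Proof.* The set $X$ is a core of $Q$ with the same antichains $S_v$. The three conditions defining a residual pair involve only pairs meeting $X$, so each has the same truth value in both posets.

Let $(u,v)$ be a nonresidual pair of distinct outer elements, and suppose $u<v$ in one of the posets. By (2), the first two conditions hold. The third must therefore fail, so $u<x<v$ for some $x\in X$. Hence $u<v$ in both posets. ∎

**Lemma 9 (Triangle-freeness).** At most $n^2/4$ ordered pairs are covers or residual. At most $(n-|X|)^2/4$ are residual.

*Proof.* Form a directed graph whose arcs are the covers and the residual pairs. We claim that two consecutive arcs $u\to z\to v$ force $u<x<v$ for some $x\in X$. If $z\in X$, both arcs are covers, and we take $x=z$. If $z$ is outer, then $u\ll S_z\ll v$, by definition for a residual arc and by (2) for a cover. Lemma 6(2) now supplies $x\in S_z$.

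It follows that $u\ne v$ and that neither $(u,v)$ nor $(v,u)$ is an arc. Thus there are no opposite arcs. Every orientation of a triangle contains two consecutive arcs, so the underlying graph is triangle-free. Apply Mantel's theorem to this graph and to its restriction to $U\setminus X$. ∎

For the rest of the paper, put
$$\kappa=k+\frac{k\ell}{\ln k},\qquad w_*=\lceil8\kappa\rceil+k-1\le9\kappa.$$

**Lemma 10 (The second obstruction forces residual pairs).** Let $P\in\operatorname{Forb}(E_k,F_\ell)$, and let $X$ be a $w_*$-core. Then $u<v$ for every residual pair $(u,v)$. Consequently, no other member of $\operatorname{Forb}(E_k,F_\ell)$ on $U$ agrees with $P$ on all pairs meeting $X$.

*Proof.* Let $m=\lceil8\kappa\rceil$, so that $m\ge8k$ and $m\ge2\ell$. By Lemma 6(1), we can choose $m$-element sets $S\subseteq S_u$ below $v$ and $T\subseteq S_v$ above $u$. By (2) and Lemma 6(1), each $t\in T$ is above all but at most $k-1$ members of $S$.

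Choose an $\ell$-subset $S'\subseteq S$ uniformly at random. A fixed $t\in T$ is above all of $S'$ with probability at least
$$\prod_{i=0}^{\ell-1}\Bigl(1-\frac{k}{m-i}\Bigr)\ge\Bigl(1-\frac{2k}{m}\Bigr)^{\ell}\ge e^{-4k\ell/m}\ge k^{-1/2}.$$
The expected number of such $t$ is at least $m/\sqrt k\ge8\ell\sqrt k/\ln k\ge\ell$. Hence some $S'$ lies entirely below an $\ell$-subset $T'\subseteq T$.

If $u<v$ failed, then $u\parallel v$, and the antichains $S'\cup\{u\}$ and $T'\cup\{v\}$ would induce $F_\ell$. This proves the first assertion. For the second, apply the first to both posets and use Lemma 8. ∎

## 6 Prompt Teaching Complexity

**Lemma 11 (Chain certificate).** If $X\subseteq U$ has width at most $w$ in a poset $P$, then at most $4wn$ labels force every consistent poset to agree with $P$ on all pairs meeting $X$.

*Proof.* Partition $X$ into at most $w$ chains. For each $v\in U$ and each chain $C$, the elements of $C\setminus\{v\}$ below $v$ form an initial segment. Label $(c,v)$ for the last $c$ in this segment and for the first $c$ after it, whenever these exist. Do the dual for the elements above $v$.

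The labels with $v\in C$ include all consecutive comparisons of $C$, so they fix its order. Transitivity then fixes both segments for every $v$. ∎

**Theorem 12 (Excluding one obstruction).** Let $k\ge2$, $n\ge2k+2$, and $\mathcal B=\operatorname{Forb}(E_k)$. Then, with an absolute implied constant,
$$\lfloor n^2/4\rfloor+kn\le\mathrm{TD}_{\mathcal B}(n)\le n^2/4+kn+O(k^2).$$

*Proof.* For the lower bound, take the ordinal sum of antichains of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Its $\lfloor n^2/4\rfloor$ covers are mandatory by Observation 3(3).

Suppose an element $x$ has fewer than $k$ labels $(x,y)$ with $y\neq x$ in its own level. Place $x$ below every other $y$ in that level for which $(x,y)$ is unlabeled. There is such a $y$, since the level has at least $k+1$ elements. The new poset is consistent, and it is $E_k$-free by Observation 3(1) and (2). Thus a teaching prompt needs $kn$ further labels.

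For the upper bound, let $P\in\mathcal B_n$, put $w=32k$, and choose a $w$-core $X$. If $|X|\ge16w$, use Lemma 11 and label all residual pairs. By Lemmas 8 and 9, this teaches $P$ with at most
$$4wn+\frac{n(n-|X|)}4\le\frac{n^2}4$$
labels.

Assume now that $|X|<16w$, and let $\mathcal A$ be the family of distinct antichains $A_v$. Each has at least $w$ elements in $X$. By Lemma 6(3), any two share fewer than $k$ elements. Thirty-two of them would cover at least $32w-\binom{32}{2}k>16w$ elements of $X$. Therefore
$$|\mathcal A|<32,\qquad\sum_{A\in\mathcal A}|A|\le n+\binom{32}{2}k.$$
Give the true labels of the following pairs.

- **(a)** Label all covers and residual pairs. By Lemma 9, there are at most $n^2/4$.
- **(b)** Label all pairs inside $X$. There are $O(k^2)$.
- **(c)** For $A\in\mathcal A$ and $x\in X\setminus A$, label both orientations of every incomparable pair $\{x,a\}$ with $a\in A$. Since $A$ is maximal, Lemma 6(1) allows at most $k-1$ such $a$. This uses $O(k^2)$ labels in total.
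- **(d)** For each $A\in\mathcal A$, fix $S=S_v$ with $A=A_v$, and list $A\setminus S$ as $z_1,\dots,z_t$. Extend the list at each end by $k$ distinct members of $S$. Label $(z_i,z_j)$ whenever $0<j-i\le k$ and at least one index lies in $[t]$. These labels are negative, and there are at most $k(t+k)\le k|A|$ of them.

The total is at most $n^2/4+kn+O(k^2)$.

Let $Q\in\mathcal B_n$ be consistent with this prompt. We show that each $A\in\mathcal A$ is an antichain of $Q$. In this paragraph, all relations and the set $\overline S$ refer to $Q$. By (b), $S$ is an antichain. Suppose $j\in[t]$ is least with $S\ll z_j$, and consider the $k$ entries $z_i$ immediately before $z_j$. None satisfies $S\ll z_i$. None satisfies $z_i\ll S$ either, since Lemma 6(2) would then give $z_i<z_j$, contrary to (d). So all $k$ entries lie in the antichain $\overline S$. The element $z_j$ is above a member of $\overline S$ but above none of these entries, contradicting Lemma 6(1). The dual argument, applied to the greatest $i\in[t]$ with $z_i\ll S$, excludes that possibility too. Hence $A\subseteq\overline S$, and $A$ is an antichain.

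By (a), $Q$ contains $P$, so the two posets agree on every pair comparable in $P$. If $x\in X$ and an outer element $v$ are incomparable in $P$, then either both lie in $A_v$ or their incomparability is labeled in (c). Together with (b), this shows that $Q$ agrees with $P$ on all pairs meeting $X$. Lemma 8 and (a) give $Q=P$. ∎

**Theorem 13 (Excluding both obstructions).** Let $k\ge2$, $\ell\ge1$, $n\ge2$, and $\mathcal B=\operatorname{Forb}(E_k,F_\ell)$. Then, with absolute implied constants,
$$\mathrm{TD}_{\mathcal B}(n)=\Theta\Bigl(n\min\Bigl\{n,\ k+\frac{k\ell}{\ln k}\Bigr\}\Bigr).$$

*Proof.* Lemmas 10 and 11 give the upper bound $4w_*n\le36\kappa n$, and (1) gives $n(n-1)$.

For a first lower bound, consider the antichain. Suppose some $x$ is the first entry of fewer than $\min\{k,n-1\}$ negative labels. Placing $x$ below every other $y$ with $(x,y)$ unlabeled gives a second consistent poset, which lies in $\mathcal B$ by Observation 3(2). Thus
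$$\mathrm{TD}_{\mathcal B}(n)\ge n\min\{k,n-1\}.\tag{3}$$

Put $m=\lfloor\min\{n/2,\ k\ell/(128\ln k)\}\rfloor$. Then
$$\min\{n,\kappa\}\le\min\{n,k\}+128(m+1).$$
If $m<k$, the right side is at most $129\min\{n,k\}$, and (3) suffices. Assume $m\ge k$. The right side is then at most $257m$, so it is enough to find $\Omega(nm)$ mandatory pairs.

Take a random bipartite graph with $2m$ vertices on each side and edge probability $p=k/(32m)$. By Markov's inequality, it has more than $km/4$ edges with probability at most $1/2$. Our choice of $m$ gives $2em/\ell\le k$ and $p\ell\ge4\ln k$. Hence the probability that two $\ell$-sets on opposite sides have no edge between them is at most
$$\binom{2m}{\ell}^2e^{-p\ell^2}\le k^{2\ell}k^{-4\ell}\le\frac14.$$
Fix a graph for which neither event occurs, and keep the $m$ vertices of smallest degree on each side. The resulting graph $H$ has maximum degree at most $\lfloor k/4\rfloor$.

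Even after one edge is added to $H$, each nonadjacent pair on opposite sides has degree sum at most $2\lfloor k/4\rfloor+1\le k-1$. By Observation 3(3) and (4), $P_H$ lies in $\mathcal B$ and remains there when any one cover is deleted. It has at least $m^2-km/4\ge3m^2/4$ covers.

Form the ordinal sum of $\lfloor n/(2m)\rfloor\ge n/(4m)$ copies of $P_H$ and a chain on the remaining elements. By Observation 3(1), this poset lies in $\mathcal B_n$, and all covers inside the copies are mandatory. There are at least $3nm/16$ of them. ∎

## 7 Adaptive Query Complexity

A learner without a teacher must find the core for itself. To bound the cost, we first estimate the size of the initial version space.

**Lemma 14 (Number of hypotheses).** If $k\ge2$ and $\mathcal B=\operatorname{Forb}(E_k,F_\ell)$, then $|\mathcal B_n|\le n!\,2^{13w_*n}$.

*Proof.* Put $w=w_*$, and fix $P\in\mathcal B_n$ with a $w$-core $X$. For outer $v$, let $D_v=\{z:z\ll S_v\}$. We claim that, for outer $u$ and $v$,
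$$u\ll S_v\ \text{ or }\ S_u\ll v\quad\Longrightarrow\quad D_u\subsetneq D_v.\tag{4}$$
If $u<s$ with $s\in S_v$, then $S_u\ll s$ by (2). Lemma 6(2) puts all of $D_u$ below $s$, so $D_u\subseteq D_v$; also $u\in D_v\setminus D_u$. If instead $s<v$ with $s\in S_u$, then Lemma 6(2) puts all of $D_u$ below $v$. Now (2) gives $D_u\subseteq D_v$ and $s\in D_v\setminus D_u$. This proves (4).

Partition $X$ into at most $w$ chains. List these chains one after another, each in increasing order, and then list the outer elements by nondecreasing $|D_v|$.

Fix $c\in X$, and let $u$ be the first outer element above $c$, if there is one. Then $c\ll S_u$ by (2). A later outer element $v$ that is not above $c$ cannot satisfy $S_u\ll v$, by Lemma 6(2). It cannot satisfy $v\ll S_u$, by (4). So $v\in A_u$, and Lemma 6(1) permits at most $k-1$ such elements. Within each chain, the elements above $c$ form a final segment. Hence the elements above $c$ occupy at most $w+k\le2w$ intervals of the list. The dual argument starts from the last outer element below $c$ and uses the other hypothesis in (4). It gives the same bound for the elements below $c$.

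For each chain $C$, record along the list the two sequences
$$z\mapsto|\{c\in C:c<z\}|,\qquad z\mapsto|\{c\in C:z<c\}|,$$
each preceded by zero. There are at most $2wn$ increments in all. Each $c\in X$ contributes at most $8w$ to the sum of their absolute values. Encode each increment by a sign bit, its absolute value in unary, and a stop bit. This takes at most $12wn$ bits, and we pad to that length.

There are $n!$ choices for the list and at most $2^n$ for the positions at which chains end. These data determine $X$ and all pairs meeting $X$. By Lemma 10, they determine $P$. ∎

**Theorem 15 (Identification without a teacher).** For $k\ge2$ and $\ell\ge1$,
$$\mathrm{MQ}_{\operatorname{Forb}(E_k)}(n)\le\frac{n^2}4+32kn,\qquad\mathrm{MQ}_{\operatorname{Forb}(E_k,F_\ell)}(n)\le\log_2n!+21w_*n.$$

*Proof.* Suppose the order on a set $X$ of width at most $w$ is known. To *locate* an element $v\notin X$, partition $X$ into at most $w$ chains. In each chain, search for the initial segment below $v$ and the final segment above $v$. A single query tests whether such a segment has at least a given length.

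Start with $X=\varnothing$ and process the elements in turn. Locate each one, and add it to $X$ if the width stays at most $w$. Afterwards, locate every rejected element again, against the final $X$. A rejected element is incomparable with a $w$-element antichain that remains in $X$, so the final $X$ is a $w$-core. All pairs meeting it are now known. We have located an element at most $2n$ times, using at most $4wn$ searches.

For the first bound, take $w=2k-1$ and use binary search. On a chain of size $t$, one search costs at most $\lceil\log_2(t+1)\rceil\le t/16+4$ queries. Locating one element therefore costs at most $|X|/8+8w$, where $X$ is the final core. Finish by querying the residual pairs, which the learner can now list. By Lemmas 8 and 9, the target is identified after at most
$$\frac{n|X|}4+16wn+\frac{n(n-|X|)}4\le\frac{n^2}4+32kn$$
queries.

For the second bound, take $w=w_*$. By Lemma 10, no residual query is needed. Before each search, give each outcome weight equal to its share of the current version space, and discard outcomes of weight zero. Search according to a Gilbert–Moore tree. If the version space shrinks from $V$ to $V'$, the search costs at most $\log_2(|V|/|V'|)+2$ queries. The logarithms telescope, so Lemma 14 bounds the total by $\log_2n!+13w_*n+8w_*n$. ∎

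## 8 Classification of Background Theories

**Theorem 16 (Hereditary classification).** Let $\mathcal B$ be a hereditary background theory. Its costs are given by the first row of the table whose condition holds. Implied constants may depend on $\mathcal B$.

| Case | Condition on $\mathcal B$ | $\mathrm{TD}_{\mathcal B}(n)$ | $\mathrm{MQ}_{\mathcal B}(n)$ |
|---|---|---|---|
| 1 | contains every $E_k$ | $n(n-1)$ for all $n$ | $n(n-1)$ for all $n$ |
| 2 | contains every $F_\ell$ | $n^2/4+O(n)$ | $n^2/4+O(n)$ |
| 3 | contains every chain | $\Theta(n)$ | $n\log_2n+O(n)$ |
| 4 | has arbitrarily large members that are not antichains | $\Theta(n)$ | $\Theta(n)$ |
| 5 | none of the above | $0$ for large $n$ | $0$ for large $n$ |

*Proof.* We use (1) throughout.

*Case 1.* By heredity, $\mathcal B_n$ contains the antichain and every poset with exactly one strict comparison. All $n(n-1)$ nonreflexive pairs are mandatory for the antichain.

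In the remaining cases, $\mathcal B\subseteq\operatorname{Forb}(E_k)$ for some $k\ge2$.

*Case 2.* Take the ordinal sum of antichains of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. This poset embeds in $F_n$, and so does the result of deleting any one of its covers. Hence $\mathrm{TD}_{\mathcal B}(n)\ge\lfloor n^2/4\rfloor$. Theorem 15 gives the upper bound on both costs.

In the remaining cases, $\mathcal B\subseteq\operatorname{Forb}(E_k,F_\ell)$ for some $\ell$. Theorem 13 then gives $\mathrm{TD}_{\mathcal B}(n)=O(n)$.

*Case 3.* The class $\mathcal B_n$ contains all $n!$ linear orders. Thus $\mathrm{TD}_{\mathcal B}(n)\ge n-1$ by Theorem 5, and $\mathrm{MQ}_{\mathcal B}(n)\ge\log_2n!$. Theorem 15 and the estimate $\log_2n!=n\log_2n+O(n)$ finish this case.

*Case 4.* For some $h$, no member has a chain with more than $h$ elements. Each search in the second algorithm of Theorem 15 can then be done with at most $h$ queries. Hence $\mathrm{MQ}_{\mathcal B}(n)=O(n)$.

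For the lower bound, let $n\ge2$, and choose a member with at least $h(n+k)$ elements that is not an antichain. Repeatedly removing its minimal elements partitions it into at most $h$ antichains. It therefore has a maximal antichain $A$ with $|A|\ge n+k$. An element outside $A$ is comparable with some member of $A$. By Lemma 6(1), it is above at least $n-1$ members or below at least $n-1$ members.

By symmetry, assume the latter. Then $\mathcal B_n$ contains the antichain and the star with any prescribed center $x$. A prompt teaching the antichain needs a label with first entry $x$ for every $x$. Thus $\mathrm{TD}_{\mathcal B}(n)\ge n$.

*Case 5.* For large $n$, the class $\mathcal B_n$ has at most one member. ∎

## 9 Implications, Scope, and Limitations

**Examples of the five cases.** Interval orders, semiorders, series-parallel orders, and posets of height at most two all contain every $E_k$, so they fall in case 1. For $k\ge2$, the class $\operatorname{Forb}(E_k)$ falls in case 2, and Theorem 12 shows that the linear error term there is necessary. Every width bound falls in case 3. So does the class of ordinal sums of antichains, although its width is unbounded. Ordinal sums of at most two antichains fall in case 4, and antichains alone fall in case 5.

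**Consequences for benchmark design.** A promise that the target has order dimension at most $s$ is equivalent to a promise that it has an exact $s$-coordinate representation in the sense of [1]. For $s\ge2$, this promise saves no labels in the worst case, because every $E_k$ has dimension two. More generally, a hereditary task family has identifying prompts of subquadratic length for all its targets exactly when it omits some $E_k$ and some $F_\ell$. Prompts of linear length then suffice.

**Scope of the conclusions.** The classification concerns worst-case exact identification. It does not evaluate $\tau_{\mathcal B}(P)$ for every target under every theory, and it makes no claim about the behavior of trained models. The weighted searches in Theorem 15 are not claimed to run in polynomial time. Some closure assumption on the theory is necessary: the antichain together with any $t$ one-comparison posets on $U$ has teaching dimension $t$, for every $t\le n(n-1)$.

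## 10 Conclusion

The worst-case cost $n(n-1)$ found in [1] persists under exactly those hereditary theories that allow a single comparison among arbitrarily many isolated elements. Excluding that configuration lowers the cost to at most $n^2/4+O(n)$. Excluding, in addition, a single missing comparison between two large levels lowers it to $O(n)$. No other superlinear behavior occurs, and a learner that chooses its own queries needs only $O(n\log n)$ more labels than the worst-case teaching cost.
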